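# A Short Proof of the de la Peña–Pang Inequality, with a Corrected Constant

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary: 60E15; Secondary: 60G42

Keywords: self-normalization, exponential inequalities, method of mixtures

**Abstract**

Let $(A,B)$, with $B>0$, satisfy $E[\exp(\lambda A-\lambda^2B^2/2)]\le1$ for all real $\lambda$, and let $E[|A|^p]<\infty$ for some $p\ge1$. From one Gaussian integral and the arithmetic–geometric mean inequality we obtain

$$E\Big[\big(Re^{R^2/2}\big)^{\theta}\Big]\le1,\qquad\text{where}\quad R=\frac{|A|}{\sqrt{B^2+(E[|A|^p])^{2/p}}},\quad \theta=\frac p{p+1}.$$

Markov's inequality then gives the tail bound of de la Peña and Pang (2009) with the constant $\theta^{\theta/2}$ that their argument establishes. Their statement prints the smaller constant $\theta^\theta$, and we show that it is false in that form for $1\le p\le4$. For every $p\ge1$ we recover the printed constant for each one-sided tail, and for the two-sided tail beyond a threshold depending only on $p$.

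## 1 Introduction

A statistic is self-normalized when it is divided by a random measure of its own size, as the sample mean is in Student's $t$-statistic. Many tail bounds for such ratios use only one property of the numerator $A$ and the random scale $B>0$:

$$\textit{Canonical Assumption:}\quad E\left[\exp\left(\lambda A-\frac{\lambda^2}{2}B^2\right)\right]\le1,\quad\lambda\in\mathbb R.\tag{1.1}$$

Examples include a continuous local martingale started at zero, with $B^2$ its quadratic variation, and a sum of conditionally symmetric variables, with $B^2$ the sum of their squares; see Lemmas 1.2 and 1.4 of de la Peña, Klass and Lai (2004).

Following the method of mixtures of Robbins and Siegmund (1970), de la Peña, Klass and Lai (2004, Theorem 2.1) average (1.1) over a Gaussian $\lambda$. They then use the Cauchy–Schwarz inequality to show, for $E[B]<\infty$, that

$$E\left[\exp\left(\frac{A^2}{4(B^2+(E[B])^2)}\right)\right]\le\sqrt2.\tag{1.2}$$

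De la Peña and Pang (2009) normalize with a moment of $A$ instead. For $p\ge1$ with $E[|A|^p]<\infty$, write throughout

$$\|A\|_p=(E[|A|^p])^{1/p},\qquad R=\frac{|A|}{\sqrt{B^2+\|A\|_p^2}},\qquad\theta=\frac p{p+1}.$$

In their notation $\theta=q/(2q-1)$, where $1/p+1/q=1$. Their Theorem 2.1 asserts that

$$P(\sqrt\theta\,R\ge x)\le\theta^{\theta}x^{-\theta}e^{-x^2/2},\quad x>0.\tag{1.3}$$

**As printed, (1.3) is false**; a single random sign is a counterexample (Remark 2.1). The error lies only in a final substitution. What they prove, in the display after their (2.5), is

$$P(R\ge t)\le t^{-\theta}e^{-\theta t^2/2},\quad t>0,\tag{1.4}$$

and setting $t=x/\sqrt\theta$ produces $\theta^{\theta/2}$ in place of $\theta^\theta$. Bercu and Touati (2019, Theorem 2.3) already use the correct constant in a martingale version, which they prove by citing de la Peña and Pang. They also point to a martingale case with $p=2$ in Bercu, Delyon and Rio (2015, (3.64)), whose proof we have not seen. The original argument is the only proof of the general result known to us.

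That argument starts from the Gaussian mixture. It applies Markov's inequality on an auxiliary event $G$, applies Hölder's inequality twice, and then chooses $G$ so as to solve an inequality with $P(G)$ on both sides. The case $p=1$ is reached by a limit, and a supplementary bound for $E[A^2]=E[B^2]$ takes a second run of the argument.

We keep the Gaussian mixture, and we keep de la Peña and Pang's idea of absorbing its prefactor with $|A|$. Our contribution is to replace their chain of estimates by one pointwise inequality, (2.6) below. As in the proof of (1.2), a moment bound comes first, and here it is stronger than (1.4). There is no auxiliary event and no limit. The supplementary bound turns out to be a numerical consequence of the main one, with no hypothesis on $E[B^2]$.

The corrected theorem and its complete proof are in §2. In §3, which that proof does not use, we give two settings in which the printed constant is valid.

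## 2 Exponential Inequalities

**Theorem 2.1.** *Assume that $(A,B)$ satisfies (1.1), that $B>0$, and that $E[|A|^p]<\infty$ for some $p\ge1$. Then*

$$E\Big[\big(Re^{R^2/2}\big)^\theta\Big]\le1,\tag{2.1}$$

*and for every $x>0$,*

$$P\left(\frac{|A|}{\sqrt{\theta^{-1}(B^2+\|A\|_p^2)}}\ge x\right)\le\theta^{\theta/2}x^{-\theta}e^{-x^2/2}.\tag{2.2}$$

*For $p=1$ this reads*

$$P\left(\frac{|A|}{\sqrt{2(B^2+(E[|A|])^2)}}\ge x\right)\le2^{-1/4}x^{-1/2}e^{-x^2/2},\tag{2.3}$$

*and for $p=2$, whatever the value of $E[B^2]$,*

$$P\left(\frac{|A|}{\sqrt{\frac32(B^2+E[A^2])}}\ge x\right)\le\min\left\{2^{1/3},\,(2/3)^{1/3}x^{-2/3}\right\}e^{-x^2/2}.\tag{2.4}$$

**Remark 2.1.** To see that (1.3) fails, let $B=1$ and let $A=\pm1$ with equal probabilities. Then (1.1) holds because $\cosh\lambda\le e^{\lambda^2/2}$, and $R=1/\sqrt2$ for every $p$. At $x=\sqrt{\theta/2}$ the left side of (1.3) is $1$, while the right side is

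$$\big(2\theta/\sqrt e\big)^{\theta/2}.$$

This is less than $1$ for $1\le p\le4$, since then $2\theta\le8/5<\sqrt e$. As $E[A^2]=E[B^2]$, the example also contradicts the printed cases $p=1$ and $p=2$ and the printed supplementary bound, which is (2.4) with $(2/3)^{2/3}$ in place of $(2/3)^{1/3}$.

*Proof of Theorem 2.1.* If $A=0$ almost surely, there is nothing to prove. Otherwise, dividing $A$ and $B$ by $\|A\|_p$ preserves both (1.1) and $R$, so we may assume $E[|A|^p]=1$. Completing the square gives

$$M:=\int_{\mathbb R}e^{\lambda A-\lambda^2B^2/2}\,\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}}\,d\lambda=\frac{e^{R^2/2}}{\sqrt{B^2+1}},\tag{2.5}$$

and $E[M]\le1$ by (1.1) and Tonelli's theorem. Since $Re^{R^2/2}=M|A|$ and $\theta=p(1-\theta)$, the weighted arithmetic–geometric mean inequality yields

$$\big(Re^{R^2/2}\big)^\theta=M^\theta\big(|A|^p\big)^{1-\theta}\le\theta M+(1-\theta)|A|^p.\tag{2.6}$$

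Taking expectations proves (2.1). Markov's inequality now gives $P(R\ge t)\le(te^{t^2/2})^{-\theta}$, which at $t=x/\sqrt\theta$ is (2.2).

The cases $p=1,2$ are (2.3) and the second bound in (2.4). The first bound in (2.4) is the smaller one only when $x^2<1/3$, and there it holds trivially, because $2^{1/3}e^{-x^2/2}>(4/e)^{1/6}>1$. $\square$

## 3 Inequalities with the Printed Constant

Other mixing densities in (2.5) recover much of (1.3). Part (i) below uses the classical half-normal mixture; see Robbins and Siegmund (1970). It concerns the one-sided tail, on which the test in §4 of de la Peña and Pang (2009) is based. In part (ii) we bound a mixture from below on a unit interval, a device taken from Lemma 3.2 of de la Peña, Klass and Lai (2004).

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, the following hold.*

*(i) For every $x>0$,*

$$P\left(\frac{A}{\sqrt{\theta^{-1}(B^2+\|A\|_p^2)}}\ge x\right)\le\theta^{\theta}x^{-\theta}e^{-x^2/2},\tag{3.1}$$

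*and the same is true with $-A$ in place of $A$.*

*(ii) For every $x\ge1$,*

$$P(\sqrt\theta\,R\ge x)\le9\,e^{-x^2/(4p+2)}\,e^{-x^2/2}.\tag{3.2}$$

*In particular, (1.3) holds whenever $x\ge1$ and $x^2\ge(4p+2)\log(18x)$.*

*Proof.* As before, assume $E[|A|^p]=1$. Put $S=\sqrt{B^2+1}$ and $t=x/\sqrt\theta$.

(i) The right side of (3.1) equals $\big(\theta/(t^2e^{t^2})\big)^{\theta/2}$. If $t^2<1/3$, it exceeds $1$, because $t^2e^{t^2}<e^{1/3}/3<1/2\le\theta$.

Suppose then that $t^2\ge1/3$. The standard normal distribution function $\Phi$ satisfies

$$2\Phi(t)\ge1+\sqrt{\frac2\pi}\int_0^{1/\sqrt3}\Big(1-\frac{u^2}2\Big)du>1.43>\sqrt2\ge\theta^{-1/2}.$$

By (1.1), the mixture

$$M_+:=2\int_0^\infty e^{\lambda A-\lambda^2B^2/2}\,\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}}\,d\lambda=2\Phi(A/S)\,M$$

has mean at most $1$. Hence $E[(M_+|A|)^\theta]\le1$, as in (2.6). On the event $\{A/S\ge t\}$ we have $M_+|A|\ge\theta^{-1/2}te^{t^2/2}$, so Markov's inequality gives (3.1). The pair $(-A,B)$ also satisfies (1.1), which gives the other tail.

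(ii) Define

$$N:=\frac{\sqrt e}{9}\int_{\mathbb R}e^{\lambda A-\lambda^2B^2/2}\,|\lambda|^{-1/2}e^{-\lambda^2/2}\,d\lambda.$$

By (1.1),

$$E[N]\le\frac{2\sqrt e}{9}\left(\int_0^1\lambda^{-1/2}d\lambda+\int_1^\infty\lambda e^{-\lambda^2/2}d\lambda\right)=\frac{4\sqrt e+2}{9}<1.$$

On the event $\{R\ge1\}$, substitute $u=\lambda S\operatorname{sgn}(A)$ and keep only $u\in[R-1,R]$ to get

$$9N\ge\frac{\sqrt e\;e^{R^2/2}}{\sqrt S}\int_{R-1}^{R}u^{-1/2}e^{-(u-R)^2/2}\,du\ge\frac{e^{R^2/2}}{\sqrt{SR}}=\frac{e^{R^2/2}}{|A|^{1/2}}.$$

Let $\eta=2p/(2p+1)$, so that $\eta/2=p(1-\eta)$. Then $E[(N|A|^{1/2})^\eta]\le1$, again as in (2.6). Since $t\ge x\ge1$, Markov's inequality gives

$$P(R\ge t)\le9^\eta e^{-\eta t^2/2}.$$

This implies (3.2), because $\eta<1$ and $\eta/\theta=1+1/(2p+1)$. Finally, if $x\ge1$ and $x^2\ge(4p+2)\log(18x)$, then

$$9e^{-x^2/(4p+2)}\le\frac1{2x}\le\frac\theta x\le\Big(\frac\theta x\Big)^\theta,$$

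so (3.2) implies (1.3). $\square$

## References

[1] B. Bercu, B. Delyon and E. Rio. *Concentration Inequalities for Sums and Martingales.* SpringerBriefs in Mathematics. Springer. (2015).

[2] B. Bercu and T. Touati. New insights on concentration inequalities for self-normalized martingales. *Electron. Commun. Probab.* (2019), 24, no. 63, 1–12.

[3] V.H. de la Peña, M.J. Klass and T.L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* (2004), 32, 1902–1933.

[4] V.H. de la Peña and G. Pang. Exponential inequalities for self-normalized processes with applications. *Electron. Commun. Probab.* (2009), 14, 372–381.

[5] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* (1970), 41, 1410–1429.
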